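# Schrödinger Bridge with Approximate Projections: Score Errors Accumulate at the Exact Rate $(\epsilon\log k)^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Schrödinger bridge algorithms alternate between two marginal projections, each learned with some error. For score errors of size $\epsilon$, Chen et al. (2023) bounded the marginal relative entropy after $k$ iterations by $O(1/k+\epsilon^{1/2}+k^{1/2}\epsilon)$ and asked how far the dependence on $k$ can be reduced. We determine the answer for general costs. For every pair of marginals satisfying their assumptions, the worst-case error of the generated law has order $\log^2k$. For standard Gaussian marginals in arbitrary dimension, it equals $(1+o(1))(\epsilon\log k)^2$. The exponent is set by the tails of the marginals, and for exponential tails the growth is polynomial. We also construct a single smooth cost for which arbitrarily small score errors make the marginal error unbounded.

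## 1. Introduction

Generative models based on the Schrödinger bridge problem (SBP) transport a prior to the data distribution in finite time. They are often trained by iterative proportional fitting (IPF), with each projection replaced by a neural network or a Gaussian process (De Bortoli et al., 2021; Vargas et al., 2021). Every iteration therefore introduces a new error.

Chen et al. (2023) modeled this by the approximate IPF (aIPF) algorithm, which projects onto marginals whose scores are within $\epsilon$ of the correct ones. Their bound for general costs contains a term $k^{1/2}\epsilon$. They suggested that this order could be improved, and that early stopping might be needed.

Each approximate marginal is within $O(\epsilon^2)$ of its target in relative entropy, so one might expect a permanent error of order $\epsilon^2$. Last-iterate theory for gradient methods would suggest $\epsilon^2\log k$. Neither is the worst case. A bounded score error can change the density by a large factor in the tails, so its effect grows as misplaced mass moves outward. Our contributions are as follows:

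- We prove a dimension-free upper bound for every cost with a finite bridge value. A matching construction shows that its leading term $(\epsilon\log k)^2$ is exact for Gaussian marginals, including the constant.
- We show that the order $\log^2k$ is attained for *every* pair of marginals satisfying the assumptions of Chen et al., even on the real line. Tails $e^{-|x|^\alpha}$ with $1<\alpha\le2$ give the order $(\log k)^{\alpha/(\alpha-1)}$, and $\alpha=1$ gives $k^{\Theta(\epsilon)}$.
- We construct one smooth cost for which the error can be unbounded at every $\epsilon>0$. Thus no bound uniform in $k$ follows from those assumptions, even with constants that depend on the cost.

## 2. Related Work

**Exact and Approximate IPF.** Léger (2021) proved the rate $H/k$ for exact IPF with an arbitrary cost, where $H$ is the bridge value. Our upper bound recovers it at $\epsilon=0$. Faster exact rates hold under conditions on the cost (Ghosal & Nutz, 2022; Conforti et al., 2023). Deligiannidis et al. (2024) proved uniform stability under a fixed perturbation of the marginals on compact spaces. Deng et al. (2024) obtained approximate linear convergence of aIPF on bounded domains. The closest work is Chen et al. (2023), whose error model we use.

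**Last Iterates of Gradient Methods.** Our upper bounds use the comparison of suffix averages from Shamir & Zhang (2013). Harvey et al. (2019) showed that the resulting logarithm is necessary for nonsmooth gradient descent. Our Gaussian example for moderate $k$ adapts the classical mechanism behind the failure of maximal regularity in the supremum norm (cf. Baillon, 1980). The main construction is nonlinear. Its analysis uses the known nonexpansiveness of the Sinkhorn map (Crandall & Tartar, 1980; Peyré, 2026). It operates in the regime of large costs, studied for exact IPF by Wang (2026).

## 3. Preliminaries

### 3.1. Static Schrödinger Bridge Problem

Let $\mu_\star,\nu_\star$ be probability measures with positive continuous densities on $\mathbb R^d$. A real-valued cost $c$ defines a probability measure $d\mathcal G\propto e^{-c}\,d(\mu_\star\otimes\nu_\star)$. The bridge value is
$$H=\inf_{\pi\in\Pi(\mu_\star,\nu_\star)}\mathrm{KL}(\pi|\mathcal G),$$
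where $\Pi$ denotes the set of couplings. We assume $H<\infty$.

### 3.2. Approximate Iterative Proportional Fitting

Start from $\pi_{-1}=\mathcal G$. For $k\ge0$, obtain $\pi_{2k}$ from $\pi_{2k-1}$ by replacing its second marginal with a target $\nu_{\star,k}$. Obtain $\pi_{2k+1}$ from $\pi_{2k}$ by replacing its first marginal with a target $\mu_{\star,k+1}$. Each replacement keeps the conditional law of the other variable. Write $(\mu_n,\nu_n)$ for the marginals of $\pi_n$.

Let $P_k(dx|y)$ be the conditional law shared by $\pi_{2k-1}$ and $\pi_{2k}$. The *generated law* $\rho_k=\nu_\star P_k$ is obtained by drawing from the prior and applying this kernel. We study
$$E_k=\mathrm{KL}(\rho_k|\mu_\star),\qquad E_k'=\mathrm{KL}(\nu_\star|\nu_{2k-1}).$$

Chen et al. bound $E_k'$ and $\mathrm{KL}(\mu_{2k}|\mu_\star)$. The latter equals $E_k$ when $\nu_{\star,k}=\nu_\star$, as it does in the lower bounds of all our theorems. Otherwise it has no finite bound in terms of $H$, $k$, $\epsilon$ and the marginals (Appendix C.2). In particular, the constants in their bound for it must depend on the cost.

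## 4. How Score Errors Accumulate

### 4.1. Convergence Analysis

We address the following question:

> *Over all costs, how large can the marginal error be after $k$ iterations with $\epsilon$-accurate scores?*

**Assumption 1 (Transport inequality).** For every probability measure $\rho$, we have $W_2(\rho,\mu_\star)^2\le2\sigma^2\,\mathrm{KL}(\rho|\mu_\star)$, and likewise for $\nu_\star$.

*Remark:* Standard Gaussians satisfy this with $\sigma=1$ (Talagrand, 1996). Chen et al. assume dissipative, Lipschitz scores. These imply a log-Sobolev inequality (Raginsky et al., 2017), hence Assumption 1. In turn, Assumption 1 implies sub-Gaussian tails and the Poincaré inequality with constant $\sigma^2$ (Otto & Villani, 2000).

**Assumption 2 ($\epsilon$-accurate targets).** All functions $\log\frac{d\mu_{\star,k}}{d\mu_\star}$ and $\log\frac{d\nu_{\star,k}}{d\nu_\star}$ are $\epsilon$-Lipschitz.

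This is the score assumption of Chen et al.

The proof compares later iterates with each earlier one. With $s=\sigma\epsilon$, Lemma 1 gives
$$\sum_{i=j+1}^k(E_i-E_j)\le\sum_{i=j+1}^k\big(\epsilon W_1(\rho_i,\rho_j)+s^2\big).$$
Among many measures with mean error $M$, the mean pairwise distance is at most about $2\sigma\sqrt M$. Passing from long suffix averages to short ones therefore increases $\sqrt M$ by about $s$ per unit of $\log k$. This leads to our first result.

**Theorem 1 (Upper Bound for All Costs).** *Under Assumptions 1 and 2, for all $k\ge1$,*
$$\max\{E_k,E'_{k+1}\}^{1/2}\le\sqrt{H/k}+s\big(\log k+\sqrt{\log k}+5\big).\tag{1}$$
*If $8s^2\le1$, then also*
$$1+E_k\le k^{8s^2}\big(1+2H/k+12s^2\big).\tag{2}$$

The proof is in Appendix A. Inequality (1) gives $O(H/k+\epsilon^2\log^2k)$ for $k\ge2$. Inequality (2) is stronger while $s^2\log k$ stays bounded.

### 4.2. A Matching Lower Bound

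The construction passes almost all the mass along a chain of ever smaller sets, which we call a *relay*. Sets of Gaussian measure $e^{-T}$ can lie at radius about $\sqrt{2T}$. In orthogonal directions they are about $2\sqrt T$ apart, so an $\epsilon$-accurate target can favor the next set by $2\epsilon\sqrt T$ in log density.

This advantage is stored in the potentials. Applied for a fraction $\eta$ of the remaining iterations, it sustains an increase of $2\eta\epsilon\sqrt T$ in $T$ until the end. There is time for about $\eta^{-1}\log k$ such steps, so $\sqrt T$ reaches $\epsilon\log k$.

Let $\mathcal W(k,\epsilon)$ be the supremum of $E_k$ over all dimensions, all costs with $H\le1$ and all $\epsilon$-accurate targets, with $\mu_\star=\nu_\star=N(0,I_d)$.

**Theorem 2 (Exact Rate).** *For every $\epsilon>0$,*
$$\lim_{k\to\infty}\frac{\mathcal W(k,\epsilon)}{(\epsilon\log k)^2}=1,$$
*and the same limit holds with $E_k'$ in place of $E_k$. For $2\le k\le e^{1/\epsilon^2}$, we have $\mathcal W(k,\epsilon)\asymp1/k+\epsilon^2\log k$, with absolute constants.*

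Appendix B analyzes the relay, and Appendices C.1 and C.2 prove the theorem.

### 4.3. The Role of the Tails

The order $\log^2k$ requires neither Gaussian marginals nor a large dimension. For fixed $\mu_\star,\nu_\star$, let $\mathcal W_\star(k,\epsilon)$ be the supremum of $E_k$ over costs with $H\le1$ and $\epsilon$-accurate targets.

**Assumption 3 (Tails of order $\alpha\in[1,2]$).** For some $\lambda,L,c_0>0$, the function $e^{\lambda|x|^\alpha}$ is integrable under both marginals, and the density of $\mu_\star$ is at least $c_0e^{-L|x|^\alpha}$.

*Remark:* The assumptions of Chen et al. imply this with $\alpha=2$. Dissipativity gives the integrability, and a Lipschitz score gives the lower bound.

**Theorem 3 (Rate for Fixed Marginals).** *Let Assumption 3 hold. If $\alpha>1$, then for every $\epsilon>0$,*
$$\mathcal W_\star(k,\epsilon)\asymp(\log k)^{\alpha/(\alpha-1)}\qquad(k\to\infty),$$
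*with constants depending on $\epsilon$ and the marginals. If $\alpha=1$, there are $c_1,c_2>0$, depending only on the marginals, such that for each small $\epsilon$ and all large $k$,*
$$k^{c_1\epsilon}\le\mathcal W_\star(k,\epsilon)\le k^{c_2\epsilon}.$$

The proof is in Appendices A.2 and C.3.

### 4.4. Divergence for a Single Cost

So far the cost may depend on $k$. Placing relays in successive shells removes this dependence, at an arbitrarily slow loss in the rate.

**Theorem 4 (No Uniform Bound).** *Let Assumption 3 hold with $\alpha=2$, and let $\omega_k>0$ tend to zero. There is a $C^\infty$ cost with $H\le1$ such that, for every $\epsilon>0$, some sequence of $\epsilon$-accurate targets gives*
$$\mathrm{KL}(\mu_{2k}|\mu_\star)=E_k\ge\omega_k\log^2k\quad\text{for infinitely many }k.$$

The proof is in Appendix C.4. This failure concerns the last iterate. By (6) below and convexity, under Assumptions 1 and 2 the averaged law $k^{-1}\sum_{i=1}^k\rho_i$ has error at most $(\sqrt{H/k}+3s)^2$.

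## 5. Conclusion

Under the assumptions of Chen et al., the factor $k^{1/2}$ can be improved to $\log^2k$ and no further. For general costs, the last iterate requires early stopping, while the averaged law does not.

The squared logarithm appears only after exponentially many iterations in $\epsilon^{-2}$, and we have not determined the crossover between the two ranges of Theorem 2. The relay costs are specially designed, so our lower bounds make no claim about a fixed quadratic cost.

---

# Supplementary Material

Appendix A proves the upper bounds. Appendix B analyzes the relay, and Appendix C proves the lower bounds. Appendix D contains three auxiliary lemmas.

## A. Upper Bounds for the Marginals

**Notations.** Write $\rho(f)=\int f\,d\rho$ and $\xi_i=\log(d\mu_{\star,i}/d\mu_\star)$. Let $\delta$ bound all of $\mathrm{KL}(\mu_\star|\mu_{\star,i})$ and $\mathrm{KL}(\nu_\star|\nu_{\star,i})$, so that $-\delta\le\mu_\star(\xi_i)\le0$. In both settings below, $\delta<\infty$ and each $\mu_{\star,i}$ has a finite exponential moment of $|x|$.

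**Lemma 1.** *For $i\ge1$, the errors $E_i,E_i'$ are finite, and*
$$E_i\le E_i'+\rho_i(\xi_i),\qquad E'_{i+1}\le E_i-\rho_i(\xi_{i+1})+\delta,\qquad\sum_{i=1}^kE_i'\le H+2k\delta.\tag{3}$$
*For $1\le j<k$,*
$$\sum_{i=j+1}^k\big[E_i-E_j+\mathrm{KL}(\rho_j|\mu_{2i})\big]\le\sum_{i=j+1}^k\big[\rho_i(\xi_i)-\rho_j(\xi_i)+2\delta\big].\tag{4}$$

*Proof.* Let $\hat\pi_i=\nu_\star(dy)P_i(dx|y)$. For $\pi$ with marginals $(\rho,\nu_\star)$, set $D_i=\mathrm{KL}(\pi|\hat\pi_i)$. The chain rule, conditioning on $y$, gives
$$\mathrm{KL}(\pi|\pi_{2i})=D_i+\mathrm{KL}(\nu_\star|\nu_{\star,i}),\qquad\mathrm{KL}(\pi|\pi_{2i+1})=D_{i+1}+E'_{i+1}.$$
The measures $\pi_{2i}$ and $\pi_{2i+1}$ have the same conditional law given $x$. Hence
$$D_{i+1}+E'_{i+1}+\mathrm{KL}(\rho|\mu_{2i})\le D_i+\delta+\mathrm{KL}(\rho|\mu_{\star,i+1}).\tag{5}$$

Take $\pi\in\Pi(\mu_\star,\nu_\star)$ and sum over $0\le i<k$. Since $D_0\le\mathrm{KL}(\pi|\mathcal G)$, this gives the last inequality in (3).

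Data processing through $P_i$ gives $\mathrm{KL}(\rho_i|\mu_{\star,i})\le E_i'<\infty$. Thus $\rho_i$ has a first moment, and $\mathrm{KL}(\rho_i|\mu_{\star,m})=E_i-\rho_i(\xi_m)$ for every $m$. This proves finiteness and the first inequality. The second is (5) with $\pi=\hat\pi_i$.

Finally, take $\pi=\hat\pi_j$, so that $D_j=0$, and sum (5) over $j\le i<k$. Insert $E_i'\ge E_i-\rho_i(\xi_i)$ and
$$D_k\ge\mathrm{KL}(\hat\pi_j|\pi_{2k})-\delta\ge\mathrm{KL}(\rho_j|\mu_{2k})-\delta.$$
This proves (4), because $k-j+1\le2(k-j)$. ∎

### A.1. Proof of Theorem 1

By Assumption 1, $|\rho(\xi_i)-\mu_\star(\xi_i)|\le s\sqrt{2\,\mathrm{KL}(\rho|\mu_\star)}$. Taking $\rho=\mu_{\star,i}$ and $u=\mu_{\star,i}(\xi_i)$ gives $-\mu_\star(\xi_i)\le s\sqrt{2u}-u\le s^2/2$. The same argument applies to $\nu_\star$, so we take $\delta=s^2/2$. Now (3) and Minkowski's inequality give
$$\sqrt{E_i}\le\sqrt{E_i'}+\sqrt2s,\qquad\sqrt{E'_{i+1}}\le\sqrt{E_i}+s,\qquad\Big(\frac1k\sum_{i=1}^kE_i\Big)^{1/2}\le\sqrt{\frac Hk}+(1+\sqrt2)s.\tag{6}$$

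**Proof of (1).** The case $k=1$ follows from (6). For $k\ge2$, let $M_n$ be the mean of the last $n$ errors $E_{k-n+1},\dots,E_k$. Let $S_n$ be the sum of $W_1(\rho_i,\rho_j)$ over unordered pairs of these indices.

Couple all the $\rho_i$ optimally with one $X\sim\mu_\star$, so that $X+U_i\sim\rho_i$ and $\mathbb E|U_i|^2\le2\sigma^2E_i$. Over the last $n$ indices,
$$\sum_{i<j}\mathbb E|U_i-U_j|^2\le n\sum_i\mathbb E|U_i|^2\le2\sigma^2n^2M_n.$$
By Cauchy–Schwarz, $S_n\le\sigma n\sqrt{n(n-1)M_n}$.

Dividing (4), with $j=k-n+1$, by $n(n-1)$ gives
$$M_{n-1}-M_n\le\frac{\epsilon(S_n-S_{n-1})}{n(n-1)}+\frac{s^2}n.$$
Sum by parts over $p<n\le k$. Since $n^3\le(n+1)^2(n-1)$ for $n\ge2$,
$$\begin{aligned}M_p&\le M_k+s^2\log k+\frac{\epsilon S_k}{k(k-1)}+\sum_{n=p+1}^{k-1}\frac{2\epsilon S_n}{(n-1)n(n+1)}\\&\le M_k+s^2\log k+s\sqrt{2M_k}+\sum_{n=p+1}^k\frac{2s\sqrt{M_n}}n.\end{aligned}$$

Define $y_k=\sqrt{M_k}+s+s\sqrt{\log k}$ and $y_{n-1}=y_n+s/n$. Then $y_p^2\ge y_k^2+\sum_{n=p+1}^k2sy_n/n$, so backward induction gives $\sqrt{M_p}\le y_p$. In particular, $\sqrt{E_k}=\sqrt{M_1}\le y_k+s\log k$. Combining this with (6) proves (1).

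**Proof of (2).** Let $f=\xi_i-\mu_\star(\xi_i)$. The Poincaré and transport inequalities give
$$\rho_m(f^2)\le\big(s+s\sqrt{2E_m}\big)^2\le3s^2(1+E_m).$$
Write $h^2(\rho,\rho')=\int(\sqrt{d\rho}-\sqrt{d\rho'})^2\le\mathrm{KL}(\rho|\rho')$. By Cauchy–Schwarz,
$$\rho_i(f)-\rho_j(f)\le\tfrac12h^2(\rho_i,\rho_j)+\rho_i(f^2)+\rho_j(f^2).$$
Data processing gives $\mathrm{KL}(\rho_i|\mu_{2i})\le\delta$, so the triangle inequality yields $\frac12h^2(\rho_i,\rho_j)\le\delta+\mathrm{KL}(\rho_j|\mu_{2i})$. The last term cancels in (4), leaving
$$\sum_{i=j+1}^k(E_i-E_j)\le4s^2\sum_{i=j+1}^k\big[(1+E_i)+(1+E_j)\big].$$
Apply Lemma 3 to $X_n=1+E_{k+1-n}$ with $\theta=1$ and $\kappa=4s^2$, and use (6). ∎

### A.2. Upper Bounds in Theorem 3

If $\alpha=1$, assume $\epsilon<\lambda$. We have
$$-\mu_\star(\xi_i)=\log\mu_\star\big(e^{\xi_i-\mu_\star(\xi_i)}\big)\le\epsilon\mu_\star(|x|)+\log\mu_\star(e^{\epsilon|x|}),$$
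and likewise for $\nu_\star$. So $\delta$ can be taken finite, and $O(\epsilon)$ as $\epsilon\to0$.

The entropy inequality gives $\lambda\rho(|x|^\alpha)\le\mathrm{KL}(\rho|\mu_\star)+\log\mu_\star(e^{\lambda|x|^\alpha})$. Hence there is $\kappa$, also $O(\epsilon)$ as $\epsilon\to0$, with
$$\epsilon\rho(|x|)+\delta\le\kappa\big(1+\mathrm{KL}(\rho|\mu_\star)\big)^{1/\alpha}\quad\text{for all }\rho.$$

By (3), $E_i\le E_i'+2\kappa(1+E_i)^{1/\alpha}$. If $\alpha>1$ or $\kappa\le1/4$, this gives $E_i\le2E_i'+O(1)$, so $k^{-1}\sum_{i=1}^kE_i$ is bounded in $k$.

Each term on the right of (4) is at most $\kappa[(1+E_i)^{1/\alpha}+(1+E_j)^{1/\alpha}]$. By Jensen's inequality, Lemma 3 applies to $X_n=1+E_{k+1-n}$ with $\theta=1/\alpha$. This proves both upper bounds. ∎

## B. The Relay

**Notations.** From now on $\nu_{\star,t}=\nu_\star$ unless stated otherwise. Call a probability measure $\mathcal G\ll\mu_\star\otimes\nu_\star$ *admissible* if its marginals are equivalent to $\mu_\star$ and $\nu_\star$. This permits infinite costs, which Lemma 5 removes.

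Let $C_0,\dots,C_N$ be disjoint *cells* with union $C$, where $N\ge1$ and
$$\mu_\star(C_j)=w_j=w_0e^{-T_j},\qquad0=T_0<T_1<\dots<T_N.$$
Put $z_t(j)=\log(\mu_{\star,t+1}(C_j)/w_j)$. Fix integers $0\le t_0<t_1<\dots<t_{N+1}=k$, and call $[t_n,t_{n+1})$ *phase $n$*. Fix $\eta\in(0,\frac12)$ and set $\Lambda=T_N+\log(4N/\eta)>2$. These data form a *relay* if:

- **(R1)** For $t<t_0$, the value $z_t(j)$ does not depend on $j$.
- **(R2)** In phase $n$, we have $z_t(j)-z_t(n)+T_n\ge2$ for all $j>n$.
- **(R3)** For $1\le j\le N$ and $t_j<t\le k$, the mean of $z_u(j)-z_u(j-1)$ over $t_j\le u<t$ is at least $T_j-T_{j-1}+\log\frac{j(j+1)}\eta+2$.
- **(R4)** Every phase has length at least $\ell=10N\Lambda^2+\log k$.

**Proposition 1.** *Consider a relay and a set $B$ with $\nu_\star(B)=\mu_\star(C)$. There is a measure $\mathcal G_0$ on $C\times B$, with second marginal $\nu_\star|_B$ and first marginal equivalent to $\mu_\star|_C$, such that:*

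*(i) Some coupling $\pi$ of $\mu_\star|_C$ and $\nu_\star|_B$ has $\int\log\frac{d\pi}{d\mathcal G_0}\,d\pi\le w_0/k$.*

*(ii) If an admissible $\mathcal G$ is proportional to $\mathcal G_0$ on $(C\times\mathbb R^d)\cup(\mathbb R^d\times B)$, then $\rho_k(C_N)\ge(1-2\eta)w_0$.*

*The densities of $\mathcal G_0$ and $\pi$ with respect to $\mu_\star\otimes\nu_\star$ are constant on products of a cell and a piece of a finite partition of $B$. The measure $\mathcal G_0$ does not depend on $z_t$ for $t<t_0$.*

*Proof.* **Step 1: a planned trajectory.** Divide $B$ into *residents* $j=1,\dots,N$ of masses $w_j$ and *walkers* $b=0,\dots,N$ of masses
$$p_b=\frac{\eta w_0}{(b+1)(b+2)}\quad(b<N),\qquad p_N=w_0-\sum_{b<N}p_b\ge(1-\eta)w_0.$$
Let $n(t)$ be the phase at time $t$, with $n(t)=0$ for $t<t_0$ and $n(k)=N$. In the plan, resident $j$ stays in cell $j$, and walker $b$ occupies cell $\min\{b,n(t)\}$. Let $\bar m_t(j)$ be the resulting mass in cell $j$. Define
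$$v_t(j)=z_t(j)+\log\frac{w_j}{\bar m_t(j)},\qquad\bar\Phi_t=\sum_{u<t}v_u,\qquad\Psi_t(j)=\bar\Phi_t(j)-q_j,$$
where $q_0=0$ and the other $q_j$ are determined by $\Psi_{t_j}(j)=\Psi_{t_j}(j-1)$.

Under $\mathcal G_0$, resident $j$ is sent to $C_j$, and walker $b$ is sent to $C_j$ with probability proportional to $e^{-q_j}\mathbf 1_{j\le b}$. Within a cell, the law is proportional to $\mu_\star$. By (R1), times before $t_0$ do not affect the $q_j$.

**Step 2: the planned cell is preferred.** For $u\ge t_j$, we have $\bar m_u(j-1)\ge p_{j-1}$ and $\bar m_u(j)\le2w_0$. Thus
$$v_u(j)-v_u(j-1)\ge z_u(j)-z_u(j-1)-(T_j-T_{j-1})-\log\frac{2j(j+1)}\eta.$$
By (R3),
$$\Psi_t(j)-\Psi_t(j-1)\ge t-t_j\qquad(t\ge t_j).\tag{7}$$

In phase $n<j$, we have $\bar m_u(j)=w_j$ and $\bar m_u(n)\ge w_0/2$. So (R2) gives $v_u(j)-v_u(n)\ge1$. Before $t_0$, the difference $v_u(j)-v_u(0)$ is zero. By the choice of the $q_j$, the sequence $\Psi_t(n(t))$ has increments $v_t(n(t))$. Summing up to time $t_j$ gives
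$$\Psi_t(n(t))-\Psi_t(j)\ge t_j-\max\{t,t_0\}\qquad(t<t_j).\tag{8}$$

Let $\Gamma_t$ be the distance from $\max\{t,t_0\}$ to $\{t_1,\dots,t_N\}$. By (7) and (8), the value of $\Psi_t$ at each walker's planned cell exceeds its value at every other cell available to that walker by at least $\Gamma_t$.

**Step 3: the algorithm follows the plan.** Let $m_j(\Phi)$ and $\Phi_t$ be the cell masses and true potentials of Lemma 4. Step 2 gives
$$|m_j(\bar\Phi_t)-\bar m_t(j)|\le w_0Ne^{-\Gamma_t}.$$
Both masses lie in $[\eta w_N/2,\,2w_0]$, since the residents and walker $0$ cannot move. Therefore
$$\big|\log m_j(\bar\Phi_t)-\log\bar m_t(j)\big|\le\min\{\Lambda,e^{\Lambda-\Gamma_t}\}.$$

By nonexpansiveness (Lemma 4), $\|\Phi_k-\bar\Phi_k\|_\infty$ is at most the sum of these bounds over $t<k$. Times before $t_0$ contribute at most $ke^{\Lambda-\ell}\le1$. For $t\ge t_0$, each value of $\Gamma_t$ occurs at most $2N$ times. Hence
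$$\|\Phi_k-\bar\Phi_k\|_\infty\le1+2N\big(\Lambda(\Lambda+1)+2\big)\le1+4N\Lambda^2.$$

At time $k$, walker $N$ therefore prefers cell $N$ by at least $\ell-2-8N\Lambda^2\ge\Lambda$. It lies elsewhere with probability at most $Ne^{-\Lambda}\le\eta$. This proves (ii).

For (i), send all walkers to $C_0$ and each resident to its own cell. Since $\Gamma_0\ge\ell$, the integral is at most $w_0\log(1+Ne^{-\ell})\le w_0/k$. ∎

To obtain an admissible $\mathcal G$ from finitely many disjoint relays, use disjoint sets $B$ and add the product coupling of the unused parts of $\mu_\star$ and $\nu_\star$. By (i), the result has $H\le1/k$. For $k\ge2$, Lemma 5 then gives bounded costs with $H\le1$, at an arbitrarily small loss in $E_k$.

We convert masses into errors through the data processing bound
$$\mathrm{KL}(\rho|\mu)\ge\rho(A)\log\frac1{\mu(A)}-\mathsf h(\rho(A)),\tag{9}$$
where $\mathsf h\le\log2$ is the binary entropy.

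## C. Lower Bounds for the Marginals

### C.1. The Limit in Theorem 2

The upper bound is (1). By (6), it suffices to prove the lower bound for $E_k$. One relay carries little mass, so we start many relays in turn and then drive them together. Let $\gamma$ denote the standard Gaussian measure in any dimension.

**Parameters.** Fix $\eta\in(0,\frac14)$ and set
$$a=\sqrt2\,\epsilon\eta(1-3\eta),\quad R_j=R_0+aj,\quad T_j=\tfrac{1+\eta}2(R_j^2-R_0^2),\quad K=\epsilon a+2(\epsilon+1).$$
Choose $R_0$ so large that $\sum_{j\ge0}\gamma((\eta R_j,\infty))\le\frac12$, that $aR_0\ge\max\{K+2,\log(1/\eta)\}$, and that
$$\sqrt2\,\epsilon\eta^2R_j\ge K+\log\frac{j(j+1)}\eta+2\qquad(j\ge1).\tag{10}$$

**Cells.** In $\mathbb R^{N+1}$, consider the disjoint sets
$$\{x:\ x_j\in[R_j,R_j+1],\ x_m\le\eta R_m\text{ for all }m\ne j\},\qquad0\le j\le N.$$
The $j$th has measure at least $\frac12(2\pi)^{-1/2}e^{-(R_j+1)^2/2}$. Since $T_j-(R_j+1)^2/2\to\infty$, it contains a set $C_j$ of measure $w_0e^{-T_j}$, for some $w_0\in(0,\frac14]$ independent of $j$ and $N$. The union $C$ has measure $w\le w_0/(1-\eta)\le\frac12$.

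Choose $J$ with $(1-w_0)^J\le\eta$. In $(\mathbb R^{N+1})^J$, relay $i$ has the cells
$$C_j^i=\{x^1,\dots,x^{i-1}\notin C,\ x^i\in C_j\}.$$
All these cells are disjoint, and
$$\gamma(C_j^i)=\gamma(C_0^i)e^{-T_j},\qquad\sum_i\gamma(C_0^i)=\frac{w_0}w\big(1-(1-w)^J\big)\ge(1-\eta)^2.\tag{11}$$

**Targets.** Let $h_{n,j}(u)=(u-\eta R_{\max\{j,n\}})_+$. For $1\le n\le N$ and a set $I$ of blocks, put
$$g_n^I(x)=\frac\epsilon{\sqrt2}\Big[\max_{i\in I,\,j\ge n}h_{n,j}(x_j^i)-\max_{i\in I,\,j<n}h_{n,j}(x_j^i)\Big].$$
The two maxima are 1-Lipschitz in disjoint sets of coordinates, so $g_n^I$ is $\epsilon$-Lipschitz. We use targets proportional to $e^{g_n^I}\gamma$.

Let $\zeta_n(j)=\pm\frac\epsilon{\sqrt2}h_{n,j}(R_j)$, with the plus sign exactly when $j\ge n$. Up to an additive constant independent of $j$, the values $z(j)$ for relay $i$ are as follows.

- Under $g_n^{\{i'\}}$ with $i'\ne i$, they vanish. Indeed, the law of $x^{i'}$ given $C_j^i$ does not depend on $j$.
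- Under $g_n^{\{i\}}$, they are within $\epsilon$ of $\zeta_n(j)$, because this holds pointwise on $C_j^i$.
- Under $g_n^{\rm all}$, they are within $\epsilon+1$ of $\zeta_n(j)$ for all $n>n_1$, where $n_1\ge1$ is independent of $N$.

For the last claim, note that $|g_n^{\rm all}-g_n^{\{i\}}|\le\epsilon Z$, where $Z=\max_{i'\ne i,\,m}h_{n,m}(x_m^{i'})$. Given $C_j^i$, each other block has density at most 2 with respect to $\gamma$. Hence
$$\mathbb E[e^{\epsilon Z}\mid C_j^i]\le1+2J\sum_{m\ge0}\gamma\big(e^{\epsilon h_{n,m}}-1\big).$$
By Gaussian tail decay, the right side tends to 1 as $n\to\infty$. Choose $n_1$ so that it is at most $e$ for $n>n_1$. Jensen's inequality then gives $\mathbb E[e^{-\epsilon Z}\mid C_j^i]\ge e^{-1}$, which proves the claim.

Consequently, under $g_n^{\{i\}}$, or under $g_n^{\rm all}$ with $n>n_1$,
$$\begin{gathered}z(n)-z(n-1)\ge\sqrt2\,\epsilon(1-\eta)R_n-K,\\z(j)-z(j-1)\ge-K\quad(j\ge1),\qquad z(j)-z(n)\ge-K\quad(j>n).\end{gathered}\tag{12}$$

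**Schedule.** For large $k$, let $Q=\lfloor(1-\eta)^2\eta^{-1}\log k\rfloor$ and $N=Q-J(n_1+1)+n_1$. Put $\tau_0=k$, $\tau_{r+1}=\lfloor(1-\eta)\tau_r\rfloor$ for $r<Q-1$, and $\tau_Q=0$.

For $0\le r<Q$, *slot $r$* is $[k-\tau_r,k-\tau_{r+1})$. It takes at least a fraction $\eta$ of the remaining time. Since $-\log(1-\eta)\le\eta/(1-\eta)$, we have $\tau_r\ge k^\eta-1/\eta$. So every slot has length at least $\eta k^\eta-1$.

Divide the first $J(n_1+1)$ slots into $J$ consecutive groups. Group $i$ uses
$$g_1^{\{i\}},\ g_1^{\{i\}},\ g_2^{\{i\}},\ \dots,\ g_{n_1}^{\{i\}},$$
and its slots begin phases $0,1,\dots,n_1$ of relay $i$. The remaining slots use $g^{\rm all}_{n_1+1},\dots,g_N^{\rm all}$ and begin phases $n_1+1,\dots,N$ of every relay. Thus phase $n_1$ of relay $i$ includes all later groups.

**Verification.** Condition (R1) holds because earlier groups act on other blocks.

For $n\ge1$, (R2) follows from (12) and $T_n\ge aR_0\ge K+2$. In phase 0, $\zeta_1(j)\ge\zeta_1(1)$ and (10) give $z(j)-z(0)\ge\sqrt2\epsilon(1-\eta)R_1-K\ge2$.

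In (R3), the opening slot of phase $j$ fills at least a fraction $\eta$ of $[t_j,t)$. By (12), the mean is at least $\sqrt2\epsilon\eta(1-\eta)R_j-K$. Also,
$$T_j-T_{j-1}\le(1+\eta)aR_j\le\sqrt2\,\epsilon\eta(1-2\eta)R_j,$$
so (10) gives (R3). Finally, (R4) holds for large $k$, because $N=O(\log k)$ and $\Lambda=O(\log^2k)$.

Apply Proposition 1, (11) and (9) to $A=\bigcup_iC_N^i$, whose measure is at most $e^{-T_N}$. We obtain
$$E_k\ge(1-2\eta)(1-\eta)^2T_N-\log2.$$
Since $T_N\ge a^2N^2/2$ and $N=Q-O(1)$,
$$\liminf_{k\to\infty}\frac{\mathcal W(k,\epsilon)}{(\epsilon\log k)^2}\ge(1-2\eta)(1-3\eta)^2(1-\eta)^6.$$
Let $\eta\to0$. ∎

### C.2. The Range $2\le k\le e^{1/\epsilon^2}$ in Theorem 2

If $8\epsilon^2\le1$, the upper bound follows from (2). Otherwise $\log k\le8$, and it follows from (1). Two examples give the lower bound.

**The term $\epsilon^2\log k$.** Let $d=\lfloor\log_2(k+1)\rfloor$. Under $\mathcal G$, let the pairs $(x_i,y_i)$, $0\le i<d$, be independent standard bivariate Gaussians with squared correlations $r_i=2^{-2^{-i}}$. Then $H=0$.

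With targets $\mu_{\star,t}=N(m_t,I)$, we have $\rho_t=N(\theta_t,I)$, where
$$\theta_0=0,\qquad\theta_{t+1,i}=r_i\theta_{t,i}+(1-r_i)m_{t+1,i}.$$
Set $m_{k+1-u}=\epsilon e_i$ for $2^i\le u<2^{i+1}$, and let the other $m_t$ vanish. Then $\theta_{k,i}=\epsilon r_i^{-1}(\frac12-\frac14)\ge\epsilon/4$, so $E_k\ge d\epsilon^2/32$.

**The term $1/k$.** On the line, let $B=[R,\infty)$ with $R$ large, and put $\beta=\gamma(B)$. Choose a set $A$ of measure $u=e^{-1/(4k\beta)}\le\beta$. Let $\mathcal G$ have second marginal $\gamma$. It sends $y\notin B$ to $A^c$, and sends $y\in B$ to $A^c$ or $A$ with odds $u^k:1$. Within each set, the law is proportional to $\gamma$.

The coupling that assigns masses $u$, $\beta-u$ and $1-\beta$ to $A\times B$, $A^c\times B$ and $A^c\times B^c$ shows that
$$H\le\beta\log2+k\beta\log(1/u)\le\tfrac12.$$
By Lemma 4, each iteration multiplies the odds by at most $\beta/((1-\beta)u)\le1/u$. Thus $P_k(A|y)\ge\frac12$ on $B$, and (9) gives $E_k\ge1/(8k)-\mathsf h(\beta)$. Let $R\to\infty$ and apply Lemma 5. ∎

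*Remark:* In the second example, change only the final target, to $\nu_{\star,k}=N(\epsilon,1)$. Then (9) gives
$$\mathrm{KL}(\mu_{2k}|\mu_\star)\ge\frac{\nu_{\star,k}(B)}{8k\beta}-\log2\longrightarrow\infty\qquad(R\to\infty).$$
With Lemma 5, this proves the claim at the end of Section 3.2.

### C.3. Lower Bounds in Theorem 3

**Lemma 2.** *Let Assumption 3 hold. Fix $\epsilon>0$ and $r,k_0\ge0$, and put $a=\min\{\frac14,\frac\epsilon{12L}\}$. For every large $k$ there is a relay with $\eta=\frac14$ and $t_0\ge k_0$ such that:*

- *its cells are balls outside $\{|x|\le r\}$, and $w_0$ does not depend on $k$;*
- *the target in each phase is proportional to $e^f\mu_\star$, with $f$ compactly supported and $\epsilon$-Lipschitz;*
- *$T_N\gtrsim(\log k)^{\alpha/(\alpha-1)}$ if $\alpha>1$, and $T_N\gtrsim k^{a/7}$ if $\alpha=1$.*

*Proof.* Take $R_0\ge1$ large and define
$$R_n^\alpha=R_{n-1}^\alpha+aR_{n-1},\qquad T_n=4L(R_n^\alpha-R_0^\alpha),$$
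$$\Delta_n=T_n-T_{n-1}=4LaR_{n-1},\qquad A_n=\tfrac32\Delta_n.$$
We have $R_n^\alpha\le\frac54R_{n-1}^\alpha$, hence $R_n\le\frac54R_{n-1}$. The mean value theorem gives $R_n-R_{n-1}\ge a/4$.

For $n\ge1$, the open balls of radius $a/8$ about $(-1)^nR_ne_1$ are disjoint. Their masses are at least a fixed multiple of $e^{-T_n}$. For small $w_0$, they therefore contain balls $C_n$ of mass $w_0e^{-T_n}$. Choose a ball $C_0$ of mass $w_0$ inside the unit ball about $(r+2)e_1$.

In phases 0 and 1, use $f=-(A_1-\epsilon\,\mathrm{dist}(x,C_0))_+$. In phase $n\ge2$, use $f=(A_n-\epsilon\,\mathrm{dist}(x,C_n))_+$. Note that $A_n/\epsilon\le R_{n-1}/2$. For large $R_0$, the first function therefore vanishes on all cells except $C_0$, and the second vanishes on $C_{n-1}$.

Let $N$ be the largest integer with $20^{2N+1}\le k-k_0$. Give phase $n$ the length $20^{2N-n}$, with the last phase ending at $k$. Then $t_0\ge k_0$. Using exact targets before $t_0$ gives (R1).

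For large $R_0$, (R2) holds because $A_1,T_1\ge2$ and, for $n\ge2$,
$$T_n-A_n\ge\Delta_{n-1}-\tfrac12\Delta_n\ge\tfrac3{10}\Delta_n\ge2.$$

The difference $z(j)-z(j-1)$ equals $A_j$ in phase $j$ and is at least $-(5/4)^iA_j$ in phase $j+i$. Its running mean is therefore at least
$$A_j\,\frac{1-\sum_{i\ge1}16^{-i}}{\sum_{i\ge0}20^{-i}}\ge\tfrac54\Delta_j.$$
Since $\Delta_j\ge4La(R_0+(j-1)a/4)$, this gives (R3) for all $j$ once $R_0$ is large.

Condition (R4) holds for large $k$, since $\Lambda=O(2^N)$, $\log k=O(N)$, and the shortest phase has length $20^N$.

Finally, $N\ge\frac16\log k-O(1)$. If $\alpha>1$, the recursion gives
$$R_n^{\alpha-1}=R_{n-1}^{\alpha-1}\big(1+aR_{n-1}^{1-\alpha}\big)^{(\alpha-1)/\alpha}\ge R_{n-1}^{\alpha-1}+\frac{a(\alpha-1)}{2\alpha}.$$
If $\alpha=1$, then $R_N=(1+a)^NR_0$ and $\log(1+a)\ge7a/8$. The bounds on $T_N$ follow. ∎

Proposition 1 and (9) now give $E_k\ge\frac12w_0T_N-\log2$. This proves the lower bounds in Theorem 3.

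### C.4. Proof of Theorem 4

All densities and $L^1$ norms below refer to $\mu_\star\otimes\nu_\star$.

**Relays in shells.** Start from $r_0=k_0=0$. At stage $n$, apply Lemma 2 with accuracy $1/n$, radius $r_{n-1}$ and initial time $k_{n-1}$. Choose the final time $k_n\ge2$ so large that
$$\tfrac12w_0T_N-\log2>\omega_{k_n}\log^2k_n.$$
Choose $r_n\ge r_{n-1}+1$ so that $\{|x|<r_n\}$ contains this relay's cells and the supports of its functions $f$.

Let $r_n'$ satisfy $\nu_\star(|y|<r_n')=\mu_\star(|x|<r_n)$, and put $\Omega_n=\{|x|<r_n,\ |y|<r_n'\}$. Take $B$ and its pieces to be annuli in the shell $r'_{n-1}\le|y|<r'_n$.

On the product of the $n$th shells, let $F_n$ be the density of $\mathcal G_0$ plus the product coupling of the unused parts. Extend it by zero. It is bounded, and locally constant outside a closed null set. By Proposition 1, the restrictions of the marginals to these shells have a coupling with bounded density $g_n$ such that $\int g_n\log(g_n/F_n)\le\frac12\int g_n$.

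Define *target sequence $m$* to be exact up to time $k_{m-1}$, and then to follow stages $m,m+1,\dots$. It is $1/m$-accurate. For $m\le n$, it satisfies (R1) for relay $n$, because the targets of earlier stages are proportional to $\mu_\star$ outside radius $r_{n-1}$.

**Smoothing.** We replace each $F_n$ in turn by a smooth $\tilde F_n\ge0$ that is positive exactly on $\Omega_n$. Suppose this is done for indices below $n$. The density
$$K_n=\sum_{i<n}\tilde F_i+\sum_{i\ge n}F_i$$
is admissible after normalization and leaves relay $n$ intact. Thus $E_{k_n}>\omega_{k_n}\log^2k_n$ for each target sequence $m\le n$. By Lemma 5, these finitely many inequalities persist for admissible densities within some $L^1$ distance $\varrho_n>0$ of $K_n$.

Let $\beta_n=\exp\big(-(r_n^2-|x|^2)^{-1/2}-(r_n'^2-|y|^2)^{-1/2}\big)$ on $\Omega_n$, and zero elsewhere. This function is smooth, and its logarithm is integrable on $\Omega_n$. Set
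$$\tilde F_n=\chi_nF_n+\theta_n\beta_n,$$
where $\chi_n$ is a smooth cutoff with values in $[0,1]$ that vanishes near the null set above.

First choose $\theta_n>0$ small, with $\theta_n\|\beta_n\|_{C^n}\le2^{-n}$. Then make $\{\chi_n<1\}$ small in measure. By dominated convergence, we can arrange
$$\|\tilde F_n-F_n\|_1<2^{-n-2}\min\{1,\varrho_1,\dots,\varrho_n\},\qquad\int g_n\log(F_n/\tilde F_n)\le2^{-n-2}.$$

The sum $K_\infty=\sum_n\tilde F_n$ is positive. It is smooth, because $\sum\chi_nF_n$ is locally finite and $\sum\theta_n\beta_n$ converges with all derivatives. It lies within $\varrho_n$ of every $K_n$. Hence $c=-\log K_\infty$ gives the required inequality for target sequence $m$ at all times $k_n$ with $n\ge m$.

Finally, the coupling $\sum_ng_n$ shows that
$$H\le\sum_n\int g_n\log\frac{g_n}{\tilde F_n}+\log\|K_\infty\|_1\le\frac12+\frac14+\frac14=1.\qquad∎$$

## D. Auxiliary Results

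**Lemma 3.** *Let $X_1,\dots,X_k>0$, and let $M_n$ be the mean of the first $n$. Suppose that $0<\theta\le1$ and*
$$M_{n-1}-X_n\le\kappa(M_{n-1}^\theta+X_n^\theta)\qquad(2\le n\le k).$$
*If $\theta=1$ and $\kappa\le\frac12$, then $X_1\le k^{2\kappa}M_k$. If $\theta<1$, then $X_1\le\max\{2M_k,(4\kappa\log k)^{1/(1-\theta)}\}$.*

*Proof.* Treating the case $X_n\ge M_{n-1}$ separately, we get
$$M_{n-1}-M_n=\frac{M_{n-1}-X_n}n\le\frac{2\kappa M_{n-1}^\theta}n.$$
For $\theta=1$, use $1-2\kappa/n\ge(1-1/n)^{2\kappa}$ and multiply over $n$. For $\theta<1$, summation shows that $M=\max_nM_n$ satisfies $M\le M_k+2\kappa M^\theta\log k$. ∎

**Lemma 4.** *Let $\nu_{\star,t}=\nu_\star$ for all $t$, and let $\mathcal G$ be admissible. Suppose that $\mathcal G$ gives no mass to $C\times B^c$ or $C^c\times B$. Suppose also that its density is constant on each $C_j\times B_b$, for finite partitions of $C$ and $B$ into sets of positive measure. Put $p_b=\nu_\star(B_b)$, and let $\kappa_{bj}=P_0(C_j|y)$ for $y\in B_b$. Then $P_t(C_j|y)\propto\kappa_{bj}e^{\Phi_t(j)}$ on $B_b$, where $\Phi_0=0$ and*
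$$\Phi_{t+1}(j)=\Phi_t(j)+\log\frac{\mu_{\star,t+1}(C_j)}{m_j(\Phi_t)},\qquad m_j(\Phi)=\sum_bp_b\frac{\kappa_{bj}e^{\Phi(j)}}{\sum_i\kappa_{bi}e^{\Phi(i)}}.$$
*Each update is nonexpansive in the supremum norm.*

*Proof.* Every iterate is $\mathcal G$ times a product of a function of $x$ and a function of $y$. So $x$ and $y$ are independent given $x\in C_j$. Replacing the first marginal therefore multiplies the mass of $C_j\times dy$ by $\mu_{\star,t+1}(C_j)/\rho_t(C_j)$. This gives the recursion.

The map
$$\Phi(j)-\log m_j(\Phi)=-\log\sum_b\frac{p_b\kappa_{bj}}{\sum_i\kappa_{bi}e^{\Phi(i)}}$$
preserves order and commutes with adding constants. It is therefore nonexpansive. ∎

**Lemma 5.** *For fixed targets and fixed $k$, both $E_k$ and $\mathrm{KL}(\mu_{2k}|\mu_\star)$ are lower semicontinuous in total variation as functions of the admissible measure $\mathcal G$. Replacing $\mathcal G$ by $(1-u)\mathcal G+u\,\mu_\star\otimes\nu_\star$ increases $H$ by at most $-\log(1-u)$.*

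*Proof.* If admissible measures converge in total variation to an admissible limit, their joint and marginal densities converge in measure. The limiting marginal densities are positive almost everywhere. The projected densities therefore converge in measure, and in $L^1$ by Scheffé's lemma. Projections preserve admissibility, so by induction $\rho_k$ and $\mu_{2k}$ converge in total variation. Relative entropy is lower semicontinuous.

The last claim holds because the mixture dominates $(1-u)\mathcal G$. ∎
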